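# Primal-Dual Dikin Steps in Semidefinite Programming: An Additive Iteration Bound and Its Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dikin-type primal-dual affine scaling method for semidefinite programming is known to need at most $\tau_0nL$ iterations. Here $\tau_0$ bounds the ratio of the extreme eigenvalues of the initial product $X^0Z^0$, and the duality gap is to be reduced by a factor $e^{L}$. We keep the search direction and show that, for $\tau_0\ge2$, a predetermined sequence of step lengths lowers the bound to $\lceil n(\tau_0-2+L)\rceil$. As $n$ and $L$ tend to infinity, this is within a factor two of the best worst-case bound for any rule that takes a common nonnegative primal and dual step length and keeps the iterates strictly feasible. We also replace $\tau_0$ by a smaller centrality measure, defined by a Lorentz norm of the initial spectrum. For large $n$, and $L$ at least of order $\ln\ln n$, this measure determines the worst-case complexity of such rules up to a constant factor, under arbitrary upper bounds on the individual initial eigenvalues with the smallest one fixed. For the classical primal-dual affine scaling direction the product $\tau_0nL^2$ is unavoidable for these rules.

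**Keywords:** interior-point method, semidefinite programming, affine scaling, Dikin steps, non-centered starting point, lower bounds

## 1. Introduction

Affine scaling methods go back to Dikin (1967), and obtain a step by optimizing over an ellipsoid around the current point. For linear programming (LP), polynomial primal-dual versions were given by Monteiro et al. (1990) and by Jansen, Roos and Terlaky (1996). De Klerk, Roos and Terlaky (1998) carried both over to semidefinite programming (SDP). Their bounds are $\tau_0nL^2$ iterations for the first (*classical*) method and $\tau_0nL$ for the second (*Dikin-type*) method, where $\tau_0$ measures how badly the starting pair is centered. Mohammad-Nezhad and Terlaky (2017) obtained the analogous bound for Dikin steps over symmetric cones. We know of no better published bound for this direction in SDP.

Faster methods exist if the direction is changed. From suitably centered points, $O(\sqrt nL)$ iterations are attained by cone affine scaling (Berkelaar et al., 1999; Renegar and Sondjaja, 2014). For LP and complementarity problems this is also achieved by methods of growing order (Jansen, Roos, Terlaky and Ye, 1997; Potra, 2008). Potential reduction methods (Nesterov and Todd, 1997) have an explicit centering term and depend only logarithmically on $\tau_0$. We do not improve on the bounds of these methods. Our subject is the true complexity of the two original directions from a non-centered start.

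We show that for Dikin steps the cost of such a start is additive, and we identify the function of the initial eigenvalues that governs it. The underlying idea is that steps can grow as centrality improves. This idea was used in LP by Jansen, Roos, Terlaky and Vial (1996), for Newton steps towards a sequence of targets. A Newton step removes the error of the previous step. In the present method such errors accumulate, and they turn out to determine the complexity.

Our lower bounds allow arbitrary step lengths, in the spirit of Todd and Ye (1996). Small SDP examples were used earlier by Muramatsu and Vanderbei (1999), who showed that primal-dual affine scaling can fail for several scalings other than the one used here.

### 1.1. The semidefinite programming problem

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent. We consider

$$\text{(P)}\quad \min\{\operatorname{Tr}(CX):\ \operatorname{Tr}(A_iX)=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

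$$\text{(D)}\quad \max\Big\{b^Ty:\ \sum_i y_iA_i+Z=C,\ Z\succeq0\Big\}.$$

A strictly feasible pair $(X^0,Z^0)$ and an accuracy $0<\varepsilon<\operatorname{Tr}(X^0Z^0)$ are given, and

$$L:=\ln\frac{\operatorname{Tr}(X^0Z^0)}{\varepsilon}.$$

Let $\mathcal L$ be the space of symmetric matrices orthogonal to all $A_i$. A step preserves the equality constraints exactly when

$$\Delta X\in\mathcal L,\qquad \Delta Z\in\mathcal L^\perp. \tag{1}$$

### 1.2. The search directions

Let $D\succ0$ be the Nesterov–Todd matrix, defined by $DZD=X$, and put

$$V:=D^{-1/2}XD^{-1/2}=D^{1/2}ZD^{1/2}.$$

Then $V^2$ is similar to $XZ$. For a function $\varphi\ge0$, the *$\varphi$-step* is $X^+=X+\Delta X$, $Z^+=Z+\Delta Z$, where $(\Delta X,\Delta Z)$ is the unique solution of (1) and

$$\Delta X+D\,\Delta Z\,D=-2\varphi(XZ)X. \tag{2}$$

The step length is thus absorbed in $\varphi$. The two methods of de Klerk et al. (1998) correspond to the following choices.

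- The *Dikin step* of length $\alpha\ge0$ has $\varphi(w)=\theta w$, with $\theta=\alpha/(2\|V^2\|)$.
- The *classical step* of length $\alpha\ge0$ has $\varphi(w)=\alpha/2$.

A *run* is a finite sequence of steps from $(X^0,Z^0)$ in which all iterates are strictly feasible and the last satisfies $\operatorname{Tr}(XZ)\le\varepsilon$. The steps of a run may be chosen with full knowledge of the problem.

### 1.3. Measures of centrality

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $XZ$, and let $v_i=\sqrt{\lambda_i}$. The usual measure is $\kappa(XZ)=\lambda_1/\lambda_n$. We also use

$$\hat\kappa(XZ):=\frac{\ell(v)^2}{n\lambda_n},\qquad \ell(v):=\sum_{i=1}^nc_iv_i,\qquad c_i:=\sqrt i-\sqrt{i-1}.$$

On nonincreasing nonnegative vectors, $\ell$ is a Lorentz norm of type $(2,1)$. Since $\sum c_i=\sqrt n$, one has $1\le\hat\kappa\le\kappa$. For such vectors,

$$\|v\|\le\ell(v),\qquad\text{and}\qquad \sum_ic_i^2\le1+\ln n. \tag{3}$$

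The first inequality is the triangle inequality for $v=\sum_j(v_j-v_{j+1})(e_1+\dots+e_j)$, with $v_{n+1}=0$. The second follows from $c_i\le1/\sqrt i$.

### 1.4. The algorithm

> **Dikin step algorithm with variable step lengths**
>
> **Input:** a strictly feasible pair $(X^0,Z^0)$ and an accuracy $\varepsilon$.
>
> **Parameter:** $\tau_0\ge2$ with $\kappa(X^0Z^0)\le\tau_0$ (Rule A) or $\hat\kappa(X^0Z^0)\le\tau_0$ (Rule B).
>
> Set $(X,Z,\tau):=(X^0,Z^0,\tau_0)$. **While** $\operatorname{Tr}(XZ)>\varepsilon$:
>
> 1. Set $\alpha:=\dfrac{2\sqrt n}{n\tau+1}$ (Rule A) or $\alpha:=\dfrac{2\,\ell(v)\,\|V^2\|}{(n\tau+1)\,\ell(v^3)}$ (Rule B).
> 2. Take the Dikin step of length $\alpha$.
> 3. Replace $\tau$ by $\tau^+:=\tau-\dfrac{\tau-2}{n\tau}$.

Rule A needs at most $\lceil n(\tau_0-2+L)\rceil$ iterations (Theorem 3.1). Rule B needs $O(n(\tau_0+L))$ iterations under its weaker requirement on $\tau_0$ (Theorem 3.2). In the worst case no run can do better than about half the first bound when $n$ and $L$ are large (Theorem 4.1). A constant step length cannot improve the order $\tau_0nL$ at all (Corollary 4.1).

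Section 2 estimates the effect of one step, and Section 3 proves the upper bounds. Section 4 constructs problems whose iterates can be followed exactly. Section 5 uses such problems to show that $\hat\kappa$ is the right measure. Section 6 treats the classical method. All lower bounds use non-diagonal $2\times2$ blocks, and we do not claim them for LP.

### 1.5. Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Powers of vectors are taken componentwise. Eigenvalues are listed in nonincreasing order, and $\operatorname{adj}B$ is the adjugate of $B$. A superscript $+$ denotes the value of a quantity after a step, and $\Delta$ its change. The number of steps in a run is $K$.

## 2. Feasibility of the Dikin step

Put $D_X=D^{-1/2}\Delta XD^{-1/2}$ and $D_Z=D^{1/2}\Delta ZD^{1/2}$. By (1) and (2),

$$\operatorname{Tr}(D_XD_Z)=0,\qquad D_X+D_Z=-2\varphi(V^2)V.$$

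The matrices $\bar X=V+D_X$ and $\bar Z=V+D_Z$ are congruent to $X^+$ and $Z^+$, and $\bar X\bar Z$ is similar to $X^+Z^+$. In particular

$$\operatorname{Tr}(X^+Z^+)=\operatorname{Tr}(XZ)-2\sum_i\varphi(\lambda_i)\lambda_i. \tag{4}$$

The next lemma controls the individual eigenvalues. Its upper estimate is the singular value inequality of Bhatia and Kittaneh (1990), whose short proof we include.

**Lemma 2.1.** *Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M=V-\varphi(V^2)V$, and let $r=\|\varphi(V^2)V\|$. If $\mu_n>r$, then the $\varphi$-step is strictly feasible, and*

$$\lambda_n^+\ge\mu_n^2-r^2,\qquad \lambda_i^+\le\mu_i^2\quad(i=1,\dots,n).$$

**Proof:** Let $R=\frac12(D_X-D_Z)$. Orthogonality gives $\|R\|=r$, so $\bar X=M+R$ and $\bar Z=M-R$ are positive definite. If $x$ is a real unit eigenvector of $\bar X\bar Z$ for $\lambda_n^+$, then

$$\lambda_n^+=x^T(M+R)(M-R)x=\|Mx\|^2-\|Rx\|^2\ge\mu_n^2-r^2.$$

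Next let $G_\pm=[\bar X^{1/2},\ \pm\bar Z^{1/2}]$ and $S=\bar X^{1/2}\bar Z^{1/2}$. The singular values of $S$ are the numbers $(\lambda_i^+)^{1/2}$. We have $G_+G_+^T=2M$ and

$$G_+^TG_+\succeq G_+^TG_+-G_-^TG_-=2\begin{pmatrix}0&S\\S^T&0\end{pmatrix}.$$

Comparing the $i$th largest eigenvalues gives $2\mu_i\ge2(\lambda_i^+)^{1/2}$. ∎

For a Dikin step with $\theta\lambda_1\le\frac13$, the function $t-\theta t^3$ is increasing on $[0,v_1]$. Hence

$$\mu_i=v_i-\theta v_i^3,\qquad \mu_n\ge\sqrt\delta\,(1-\theta\delta)\ \text{ for }0<\delta\le\lambda_n,\qquad r=\theta\|v^3\|. \tag{5}$$

Both step length rules lead to the same scalar inequality.

**Lemma 2.2.** *Let $\tau\ge2$, $s_*=1/(n\tau+1)$ and $s_*\le s\le1/\tau$. Then $E:=(1-s/\tau)^2-n\tau s_*^2$ is positive, and*

$$\frac{\tau(1-s)^2}{E}\le\tau-\frac{\tau-2}{n\tau}=\tau^+.$$

**Proof:** Since $s\le\frac12$, we have $n\tau s_*^2=s_*(1-s_*)\le s(1-s)$. Therefore

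$$E\ge E':=(1-s)^2+s(1-2/\tau)>0.$$

Also $E'=1-s-s(2/\tau-s)\le1-s$. It follows that

$$\frac{\tau(1-s)^2}{E}\le\tau-\frac{(\tau-2)s}{E'}\le\tau-(\tau-2)\frac{s}{1-s}\le\tau-\frac{\tau-2}{n\tau}.\qquad∎$$

We shall also use the elementary bound

$$\sqrt n\,s_*\le\min\{\tfrac13,\ 1/\tau\}\qquad(\tau\ge2). \tag{6}$$

## 3. Convergence and complexity analysis

Let $\tau_k$ be the value of $\tau$ after $k$ iterations. From $\tau^+-2=(\tau-2)(1-\frac1{n\tau})$ we get $2\le\tau_k\le\tau_0$. Summing the identity $\frac2{n\tau}=\frac1n-(\tau-\tau^+)$ gives

$$\sum_{k<K}\frac2{n\tau_k}\ge\frac Kn-(\tau_0-2). \tag{7}$$

**Theorem 3.1.** *Let $\tau_0\ge2$ and $\kappa(X^0Z^0)\le\tau_0$. Under Rule A all iterates are strictly feasible and satisfy $\kappa(X^kZ^k)\le\tau_k\le\tau_0$. The algorithm stops after at most*

$$\big\lceil n\min\{\tau_0-2+L,\ \tfrac12\tau_0L\}\big\rceil$$

*iterations.*

**Proof:** Suppose that $\kappa(XZ)\le\tau$. Rule A has $\theta=\sqrt n\,s_*/\|V^2\|$. Put $s=\theta\lambda_1$. Since $\lambda_1\le\|V^2\|\le\sqrt n\lambda_1$, we have $s_*\le s\le\sqrt n\,s_*$. By (6), both (5) and Lemma 2.2 apply. With $\delta=\lambda_1/\tau$ we obtain

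$$\mu_1^2=\lambda_1(1-s)^2,\qquad \mu_n\ge\sqrt\delta\,(1-s/\tau),\qquad r^2\le\theta^2\lambda_1\|V^2\|^2=\delta\,n\tau s_*^2.$$

Thus $\mu_n^2-r^2\ge\delta E>0$. By Lemmas 2.1 and 2.2 the step is strictly feasible, and

$$\kappa(X^+Z^+)\le\tau(1-s)^2/E\le\tau^+.$$

By (4) the gap decreases by $2\sqrt n\,s_*\|V^2\|\ge2s_*\operatorname{Tr}(XZ)$. It is therefore multiplied by at most

$$1-2s_*=\frac{n\tau-1}{n\tau+1}\le e^{-2/(n\tau)}.$$

So the algorithm has stopped once the sum in (7) reaches $L$. Besides satisfying (7), that sum is at least $2K/(n\tau_0)$. These two estimates give the two bounds. ∎

The measure $\kappa$ treats one large eigenvalue as it would treat $n-1$ of them. Rule B distinguishes these cases.

**Theorem 3.2.** *Let $\tau_0\ge2$ and $\hat\kappa(X^0Z^0)\le\tau_0$. Under Rule B all iterates are strictly feasible and satisfy $\hat\kappa(X^kZ^k)\le\tau_k$. The algorithm stops after at most*

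$$\big\lceil(n+1)(\tau_0-2+\ln\tau_0+L)\big\rceil$$

*iterations.*

**Proof:** Suppose that $\hat\kappa(XZ)\le\tau$, so that $\delta:=\ell(v)^2/(n\tau)\le\lambda_n$. Rule B has $\theta=s_*\ell(v)/\ell(v^3)$.

Jensen's inequality with weights $c_i/\sqrt n$ gives $\ell(v^3)\ge\ell(v)^3/n$, and hence $\theta\delta\le s_*/\tau$. Since also $\ell(v^3)\ge v_1^3$, we have

$$\ell(v^3)\ge(v_1^3)^{2/3}\big(\ell(v)^3/n\big)^{1/3}=n^{-1/3}\lambda_1\ell(v).$$

Thus $\theta\lambda_1\le n^{1/3}s_*\le\frac13$, and (5) applies. By (3), $r\le\theta\ell(v^3)=s_*\ell(v)$. Taking $s=s_*$ in Lemma 2.2, we find

$$\mu_n^2-r^2\ge\delta(1-s_*/\tau)^2-\delta\,n\tau s_*^2=\delta E>0.$$

By Lemma 2.1 the step is strictly feasible, $\lambda_n^+\ge\delta E$, and

$$\ell(v^+)\le\ell(v)-\theta\ell(v^3)=(1-s_*)\ell(v).$$

Consequently $\hat\kappa(X^+Z^+)\le\tau(1-s_*)^2/E\le\tau^+$.

In each step $\ln\ell(v)^2$ decreases by at least $2s_*\ge\frac{n}{n+1}\cdot\frac2{n\tau}$. By (7), it decreases in $K$ steps by at least $K/(n+1)-(\tau_0-2)$. Initially $\ell(v)^2\le n\tau_0\lambda_n\le\tau_0\operatorname{Tr}(X^0Z^0)$, and at all times $\operatorname{Tr}(XZ)\le\ell(v)^2$ by (3). A total decrease of $\ln\tau_0+L$ therefore suffices. ∎

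For example, suppose that at most $q$ eigenvalues of $X^0Z^0$ exceed $4\lambda_n$. Then $\ell(v)\le\sqrt{q\lambda_1}+2\sqrt{n\lambda_n}$, so $\hat\kappa\le2q\kappa/n+8$. For $L\ge1$, Theorem 3.2 gives $O(q\kappa+nL)$ iterations, where the earlier bound is $\kappa nL$.

## 4. Lower bounds for arbitrary step lengths

### 4.1. A class of problems with explicit iterates

Fix a block diagonal pattern with two kinds of blocks: *scalar blocks* $(g_j/\sqrt{n_j})I_{n_j}$, and symmetric $2\times2$ blocks $B$. For a matrix $U$ of this pattern, let $J(U)$ be obtained by keeping the scalar blocks and replacing each $B$ by $\operatorname{adj}B$. The map $J$ is linear, the bilinear form $\operatorname{Tr}(U'J(U))$ is symmetric, and

$$\operatorname{Tr}(UJ(U))=\sum_jg_j^2+2\sum_B\det B.$$

Let $X^0+\mathcal L$ be an affine space of such matrices, with $X^0\succ0$. We call it *balanced* if $\dim\mathcal L$ equals the number of blocks, and every displacement within it satisfies

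$$\sum_j(\Delta g_j)^2+2\sum_B\det\Delta B=0. \tag{8}$$

A balanced space defines a pair (P), (D). The $A_i$ form a basis of the orthogonal complement of $\mathcal L$ among all symmetric matrices, $b_i=\operatorname{Tr}(A_iX^0)$, and $C=Z^0=J(X^0)$. The pair $(X^0,Z^0)$ is strictly feasible.

**Lemma 4.1.** *For such a problem, strictly feasible $\varphi$-steps preserve the relation $Z=J(X)$. The blocks of $XZ$ are $w_jI$ and $dI$, where $w_j=g_j^2/n_j$ and $d=\det B$, and*

$$g_j^+=(1-\varphi(w_j))\,g_j,\qquad d^+=(1-2\varphi(d))\,d+\det\Delta B. \tag{9}$$

*Moreover $d^+\le d$.*

**Proof:** Let $Z=J(X)$. The form of $XZ$ follows from $B\operatorname{adj}B=dI$, and the blocks of $D$ are $I$ and $B/\sqrt d$. For $2\times2$ matrices one has $B\operatorname{adj}W+W\operatorname{adj}B=\operatorname{Tr}(W\operatorname{adj}B)I$. Multiplying on the right by $B/d$ gives

$$W+\frac1dB(\operatorname{adj}W)B=\frac{\operatorname{Tr}(W\operatorname{adj}B)}{d}\,B. \tag{10}$$

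So $T(U)=U+DJ(U)D$ maps $\mathcal L$ into the space of matrices whose blocks are multiples of the blocks of $X$. For $U\in\mathcal L$, (8) gives

$$\operatorname{Tr}(T(U)J(U))=\|D^{1/2}J(U)D^{1/2}\|^2.$$

Hence $T$ is injective on $\mathcal L$, and by the dimension condition it is onto that space. In particular $T(U)=-2\varphi(XZ)X$ for some $U\in\mathcal L$.

Polarizing (8) shows that $J(U)\in\mathcal L^\perp$. Thus $(U,J(U))$ is the solution of (1) and (2), and $Z^+=J(X^+)$. On scalar blocks, (2) reads $\Delta g_j=-\varphi(w_j)g_j$. On the other blocks, (10) gives $\operatorname{Tr}(\Delta B\operatorname{adj}B)=-2\varphi(d)d$. Expanding $\det(B+\Delta B)$ proves (9).

Finally, $B^{-1}B^+$ has two positive eigenvalues with sum $2-2\varphi(d)\le2$. Their product $d^+/d$ is at most one. ∎

### 4.2. A problem with two blocks

Define

$$P(t,x)=\begin{pmatrix}t&x/\sqrt2\\x/\sqrt2&1\end{pmatrix},\qquad\text{so that}\quad 2\det\Delta P=-(\Delta x)^2.$$

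For a block of this form, (9) gives $0<d^+\le d-\frac12(\Delta x)^2$. Starting from any iterate at which the block has determinant $d$, the sum of $(\Delta x)^2$ over the subsequent steps is therefore less than $2d$. The Cauchy–Schwarz inequality yields

$$\text{number of subsequent steps}\ \ge\ \frac{\big(\sum|\Delta x|\big)^2}{2d}. \tag{11}$$

Let $n\ge3$, $p=n-2$, $\tau_0\ge1$ and $\delta>0$. The matrices

$$X=\frac g{\sqrt p}I_p\oplus P(t,g),\qquad g,t\in\mathbb R, \tag{12}$$

form a balanced space. Write $w=g^2/p$ and $d=t-g^2/2$. We start at the positive definite point with $w=\tau_0\delta$ and $d=\delta$, so that $\kappa(X^0Z^0)=\tau_0$.

In the rest of this section, subscripts count iterations and $\rho_k=w_k/d_k$. For every run, (11) gives

$$K-k\ge\frac p2\,\rho_k\Big(1-\frac{g_K}{g_k}\Big)^2. \tag{13}$$

The duality gap is $pw+2d$, and initially it is at most $nw_0$. Hence

$$\frac{g_K^2}{g_0^2}=\frac{w_K}{w_0}\le\frac np\,e^{-L}. \tag{14}$$

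For $L\ge3$, these two inequalities already give $K\ge(n-2)\tau_0/8$. This holds even if a different function $\varphi\ge0$ is used in each step. It thus covers the SDP analogues of the whole family of affine scaling directions of Jansen, Roos and Terlaky (1997). For Dikin steps we can say more.

**Theorem 4.1.** *Let $n\ge8$, $\tau_0\ge1$ and $L>1$. Every run of Dikin steps on problem (12) has*

$$K\ge\frac{n-6}2\Big(1-\frac1L\Big)^2\big(\tau_0+L-2\ln L-3\big).$$

**Proof:** Consider one step, and put $s=\theta w$ and $\rho=w/d$. By (9),

$$w^+=(1-s)^2w,\qquad d^+=Fd,\qquad F:=1-\frac{2s}\rho-\frac p2\rho s^2>0.$$

Assume $\rho\ge1$, as is true initially. Since $\rho-1/\rho\le2(\rho-1)$ and $n\ge8$,

$$\rho(1-s)^2-F=(\rho-1)-2s\Big(\rho-\frac1\rho\Big)+\frac n2\rho s^2\ge(\rho-1)(1-2s)^2\ge0.$$

So $\rho\ge1$ throughout the run. Then $F>0$ forces $s<\frac23$, and on $[0,\frac23]$ one has $\ln(1-s)\ge-s-s^2$. Using also $(1-s)^2/F\ge2(1-s)-F$, we obtain

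$$\rho^+-\rho\ge-2\rho s+2s+\frac p2\rho^2s^2,\qquad \ln\frac{w^+}w\ge-2s-2\rho^2s^2.$$

The sum of the right-hand sides is $-2\rho s+\frac{n-6}2(\rho s)^2\ge-\frac2{n-6}$. Summing over $k$ steps gives

$$k\ge\frac{n-6}2\Big(\tau_0-\rho_k+\ln\frac{w_0}{w_k}\Big). \tag{15}$$

By (14), $w_K/w_0\le\frac43e^{-L}\le L^{-2}$. So there is a last index $k$ with $g_k\ge Lg_K$, and $k<K$. Since $s<\frac23$, we have $g_k\le3g_{k+1}<3Lg_K$, whence

$$\ln(w_0/w_k)\ge L-2\ln L-\ln12\ge L-2\ln L-3.$$

For this $k$, (13) gives $K-k\ge\frac{n-6}2\rho_k(1-1/L)^2$. Multiply (15) by $(1-1/L)^2$ and add this inequality. The terms in $\rho_k$ cancel, and the resulting left-hand side is at most $K$. ∎

The ratio of $n(\tau_0-2+L)$ to this lower bound tends to $2$ as $n,L\to\infty$, uniformly in $\tau_0\ge2$. The same problem shows that the step length has to vary.

**Corollary 4.1.** *Let $n\ge8$, $\tau_0\ge1$ and $L>1$. Every run of Dikin steps of constant length $\alpha$ on problem (12) has $K\ge\tau_0nL/80$.*

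**Proof:** Since $\rho_k\ge1$, the numbers $s_k=\theta_kw_k$ lie between $\alpha/(2\sqrt n)$ and $\alpha/(2\sqrt p)$. By (14), $g_K^2\le g_0^2/2$. As $g_k^2-g_{k+1}^2\le2s_kg_k^2$, we get

$$2\delta>\sum_ks_k^2g_k^2\ge\frac\alpha{4\sqrt n}(g_0^2-g_K^2)\ge\frac{\alpha\,p\,\tau_0\delta}{8\sqrt n}.$$

Hence $s_k\le8(n/p)^{3/2}/(n\tau_0)\le13/(n\tau_0)$. Using (14) again,

$$0.7L\le L-\ln\tfrac43\le-2\sum_k\ln(1-s_k)\le4\sum_ks_k\le\frac{52K}{n\tau_0}.\qquad∎$$

## 5. Sharpness of the refined centrality measure

Fix numbers $\beta_1\ge\dots\ge\beta_n=\delta>0$. Call a strictly feasible starting pair *admissible* if

$$\delta\le\lambda_i(X^0Z^0)\le\beta_i\qquad(i=1,\dots,n).$$

Define

$$\Lambda=\sum_ic_i\sqrt{\beta_i},\qquad \hat\kappa_\beta=\frac{\Lambda^2}{n\delta},\qquad \bar L=\ln\frac{\sum_i\beta_i}\varepsilon.$$

Every admissible pair has $\hat\kappa\le\hat\kappa_\beta$ and $L\le\bar L$. Rule B with $\tau_0=\max\{2,\hat\kappa_\beta\}$ therefore needs $O(n(\hat\kappa_\beta+\bar L))$ iterations. We show that this order is correct for every choice of $\beta$.

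**Theorem 5.1.** *There are absolute constants $c>0$ and $n^*$ with the following property. Let $n\ge n^*$, let $\beta$ be as above, and let $\bar L\ge11+\ln(1+\ln n)$. Then there is an SDP problem with an admissible starting pair on which every run of Dikin steps has*

$$K\ge c\,n(\hat\kappa_\beta+\bar L).$$

Dikin steps reduce eigenvalues of different magnitudes one group after another. We build a problem in which each group drives the same block $P(t,x)$ forward and back, and then apply (11). The construction folds a path by constraints of the form $a\ge|b|$, a device used for another purpose by Ben-Tal and Nemirovski (2001).

### 5.1. The construction

Let $n\ge8$ and $q=\lfloor n/8\rfloor$. For $i\le q$, round $\beta_i$ down to a number $\beta_i'$ of the form $25^e\delta$, with $e$ a nonnegative integer. Let $\omega_1>\dots>\omega_h$ be the distinct values obtained. Let $n_j$ be the multiplicity of $\omega_j$, and put

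$$\gamma_j=\sqrt{n_j\omega_j},\qquad n_0=n-q-6h\ge n-7q\ge1.$$

Take free variables $g_0,\dots,g_h$, $a_1,\dots,a_h$ and $a_2',\dots,a_h'$. Define the affine functions $u_j=\gamma_j/4-a_j$, $x_1=u_1$, and, for $2\le j\le h$,

$$b_j'=\frac{x_{j-1}-u_j}{\sqrt2},\qquad x_j=\frac{x_{j-1}+u_j}2+\frac{a_j'}{\sqrt2},\qquad z_j=\frac{x_{j-1}+u_j}2-\frac{a_j'}{\sqrt2}.$$

Let $H(a,b)=\frac1{\sqrt2}\operatorname{diag}(a+b,\,a-b)$, so that $2\det H=a^2-b^2$. The matrix $X$ consists of:

- the scalar blocks $(g_j/\sqrt{n_j})I_{n_j}$ for $0\le j\le h$;
- the blocks $H(a_j,\,g_j-\gamma_j/2)$ for $1\le j\le h$, and $H(a_j',b_j')$ for $2\le j\le h$;
- a block $P(t,\xi)$ for each $\xi$ in the list $g_0,z_2,\dots,z_h,x_h$, each with its own free variable $t$.

Apart from the scalar blocks there are $3h$ blocks, so $X$ has order $n$. Each block brings one new free variable, which can be read off from that block. Hence $\dim\mathcal L$ equals the number of blocks.

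The definitions give

$$(\Delta a_j')^2-(\Delta b_j')^2=(\Delta x_j)^2+(\Delta z_j)^2-(\Delta x_{j-1})^2-(\Delta u_j)^2.$$

In (8) the terms $(\Delta g_j)^2$ cancel. What remains is

$$\sum_{j=1}^h(\Delta u_j)^2+\sum_{j=2}^h\big[(\Delta a_j')^2-(\Delta b_j')^2-(\Delta z_j)^2\big]-(\Delta x_h)^2,$$

which telescopes to $(\Delta u_1)^2-(\Delta x_1)^2=0$.

For the starting point take $g_0=\sqrt{n_0\delta}$ and $g_j=\gamma_j$ for $j\ge1$. Then choose the $a_j$, the $a_j'$ and the variables $t$ successively, so that every block $H$ and $P$ is positive definite with determinant $\delta$. The space is balanced. The eigenvalues of $X^0Z^0$ are $\beta_1',\dots,\beta_q',\delta,\dots,\delta$, so the start is admissible.

### 5.2. Analysis of a run

Put $\eta=\sqrt{2\delta}$ and $\bar u_j=\gamma_j/4-|g_j-\gamma_j/2|$.

**Lemma 5.1.** *The following hold throughout any run of Dikin steps on this problem.*

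1. *$|x_h-\max_j\bar u_j|\le h\eta$.*
2. *Each step has $|\Delta g_j|\le2h\eta$ for all $j$.*
3. *If $1\le j<i\le h$ and $g_j\ge\gamma_j/4$, then $g_i\ge3\gamma_i/4$.*

**Proof:** By Lemma 4.1, the determinants of the blocks $H$ and $P$ stay in $(0,\delta]$. Each block $H(a,b)$ therefore has $|b|<a\le|b|+\eta$. This gives

$$\bar u_j-\eta\le u_j\le\bar u_j,\qquad 0\le x_j-\max\{x_{j-1},u_j\}\le\eta,$$

and part 1 follows by induction.

By (9), $\det\Delta B>-\delta$ for each of these $3h$ blocks. Then (8) gives $\sum_j(\Delta g_j)^2\le3h\eta^2$, which implies part 2.

For part 3, each scalar block satisfies $w^+=w(1-\theta w)^2$ with $0\le\theta w<1$. The increment

$$\frac1{w^+}-\frac1w=\sum_{l\ge1}(l+1)\theta^lw^{l-1}$$

is nondecreasing in $w$. Up to the iterate in question we have $w_j\ge\omega_j/16\ge\omega_i\ge w_i$. Summing the increments gives

$$\frac1{w_i}-\frac1{\omega_i}\le\frac1{w_j}-\frac1{\omega_j}\le\frac{15}{\omega_j}\le\frac3{5\omega_i}.$$

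Hence $w_i\ge\frac58\omega_i\ge\frac9{16}\omega_i$. ∎

**Lemma 5.2.** *If $n$ exceeds an absolute constant and $\bar L\ge11+\ln(1+\ln n)$, then every run of Dikin steps on this problem has $K\ge n\hat\kappa_\beta/80000$.*

**Proof:** Call a group $j\ge1$ *finished* if $g_j<\gamma_j/4$ at the last iterate. We first bound the sum of $\gamma_j$ over the finished groups. Since $\beta$ is nonincreasing and $q\ge n/16$,

$$\sum_{i\le q}c_i\sqrt{\beta_i'}\ge\frac15\sum_{i\le q}c_i\sqrt{\beta_i}\ge\frac15\sqrt{\frac qn}\,\Lambda\ge\frac\Lambda{20}. \tag{16}$$

At the last iterate $\sum g_j^2\le\varepsilon$, so the unfinished groups have $\sum\gamma_j^2\le16\varepsilon$. By (3), $\varepsilon\le e^{-\bar L}\Lambda^2$. By (3) and the Cauchy–Schwarz inequality, the unfinished groups contribute at most

$$4\sqrt{\varepsilon(1+\ln n)}\le4e^{-11/2}\Lambda\le\Lambda/40$$

to the left side of (16). Any $n_j$ of the $c_i$ sum to at most $\sqrt{n_j}$, so group $j$ contributes at most $\gamma_j$. Therefore

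$$\sum_{j\text{ finished}}\gamma_j\ge\Lambda/40.$$

For finished $j$, let $k_j$ be the last iterate with $g_j\ge\gamma_j/2$, and $k_j'$ the last with $g_j\ge\gamma_j/4$. Then $k_j\le k_j'<K$. If $1\le i<j$, part 3 of Lemma 5.1 shows that $g_i<\gamma_i/4$ at iterate $k_j+1$. So $i$ is finished and $k_i'\le k_j$. The intervals $[k_j,k_j']$ thus have no step in common.

At iterate $k_j$, part 2 gives $\bar u_j\ge\gamma_j/4-2h\eta$. By part 1, $x_h\ge\gamma_j/4-3h\eta$ there.

At iterate $k_j'$, every $i\le j$ has $g_i\le\gamma_i/4+2h\eta$, and hence $\bar u_i\le2h\eta$. Every $i>j$ has $\bar u_i\le0$ by part 3. So $x_h\le3h\eta$ there.

Adding over the finished groups, we obtain

$$\sum|\Delta x_h|\ge\frac\Lambda{160}-6h^2\eta.$$

Now $25^{h-1}\le\beta_1/\delta\le\Lambda^2/\delta=n\hat\kappa_\beta$, while $\eta/\Lambda=\sqrt{2/(n\hat\kappa_\beta)}$. Since $n\hat\kappa_\beta\ge n$, the ratio $h^2\eta/\Lambda$ tends to zero as $n\to\infty$, uniformly in $\beta$. For large $n$ we thus have $\sum|\Delta x_h|\ge\Lambda/200$. Applying (11) to the block $P(t,x_h)$ gives $K\ge\Lambda^2/(80000\,\delta)$. ∎

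**Proof of Theorem 5.1:** If $\bar L\le\hat\kappa_\beta$, use Lemma 5.2. Otherwise use problem (12) with $\tau_0=1$. Its start is admissible, because all eigenvalues equal $\delta$. Since $\sum\beta_i\le n\delta\hat\kappa_\beta$ by (3),

$$L=\ln(n\delta/\varepsilon)\ge\bar L-\ln\hat\kappa_\beta\ge\bar L-\ln\bar L\ge\max\{8,\ \bar L/2\}.$$

For $L\ge8$ one has $L-2\ln L-2\ge L/5$. Theorem 4.1 then bounds $K$ below by a constant multiple of $n\bar L$, and $\bar L\ge\frac12(\hat\kappa_\beta+\bar L)$. ∎

## 6. The classical primal-dual affine scaling method

The classical direction has no first-order centering effect, so a poor start is paid for during the whole run. The tools above determine this cost as well. The upper bound refines the argument of Monteiro et al. (1990) and de Klerk et al. (1998), which spreads a fixed loss of centrality over all steps. Put

$$\sigma_0=\operatorname{Tr}(X^0Z^0)/\lambda_n(X^0Z^0)\le n\,\kappa(X^0Z^0).$$

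**Theorem 6.1.** *From any strictly feasible pair, $K=\lceil\sigma_0L^2/4+L/2\rceil$ classical steps of length $\alpha=2L/(2K+L)$ form a run. Conversely, for $n\ge3$, $\tau_0\ge1$ and $L>0$, every run of classical steps on problem (12) has*

$$K>\tfrac18(n-2)\tau_0L^2=\tfrac18(\sigma_0-2)L^2.$$

**Proof:** Write $G=\operatorname{Tr}(XZ)$. By (4), a classical step has $G^+=(1-\alpha)G$.

For the first statement, note that $2K>L$, so $\alpha<1$. In Lemma 2.1 we have $\mu_n=(1-\alpha/2)v_n>0$ and $r^2=\alpha^2G/4$. Thus

$$\frac{\mu_n^2-r^2}{G^+}\ge\frac{\lambda_n}G-\frac{\alpha^2}{4(1-\alpha)}=\frac{\lambda_n}G-\frac{L^2}{4K^2-L^2}.$$

The choice of $K$ gives $4K^2\ge\sigma_0KL^2+2KL>\sigma_0KL^2+L^2$. Hence $K$ such decrements total less than $1/\sigma_0$, the initial value of $\lambda_n/G$. By induction, Lemma 2.1 applies to all $K$ steps. Finally

$$(1-\alpha)^K=\Big(\frac{2K-L}{2K+L}\Big)^K\le e^{-L}.$$

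For the converse, strict feasibility forces $\alpha<1$ in every step. On problem (12), equation (9) gives

$$\frac{d^+}{G^+}=\frac dG-\frac{\alpha^2}{8(1-\alpha)}\cdot\frac{g^2}G.$$

So $g^2/G=1-2d/G$ is nondecreasing. As $d$ stays positive, the step lengths satisfy

$$\sum_k\frac{\alpha_k^2}{1-\alpha_k}<\frac8{(n-2)\tau_0}.$$

Put $\xi_k=-\ln(1-\alpha_k)$. Then $\sum\xi_k\ge L$, and $\alpha_k^2/(1-\alpha_k)=4\sinh^2(\xi_k/2)\ge\xi_k^2$. The sum on the left is therefore at least $L^2/K$, which proves the bound. ∎
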